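# What the risk of a scenario decision reveals about its complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the scenario approach, a small "complexity" certifies a small "risk", even for degenerate problems. We ask whether, conversely, a small risk forces a small complexity, for a consistent decision scheme and one fixed distribution of the uncertainty. The answer depends on the tail of the risk. Suppose that, at every sample size $n$, the risk exceeds $x/n$ with probability at most $Ce^{-ax}$, where $0<a<1$. Then the expected complexity with $N$ scenarios is $O(N(1-a)^{\log^*N})$, where $\log^*$ is the iterated logarithm. If the risk obeys, up to a constant factor, the classical bound for convex problems in $d$ variables, the expected complexity is $O(N^{d/(d+1)})$. For large enough constants in the tail bounds, both orders are attained by non-convex problems in one variable. We also find the worst-case order when $a$ is a non-increasing function of $x$. This identifies exactly which of these tails force the scenario certificate to converge to zero.

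*Keywords:* Scenario Approach, Degeneracy, Non-Convex Optimization, Sample Compression, Converse Theorems.

## 1. INTRODUCTION AND PROBLEM STATEMENT

The scenario approach bases a decision on a sample of observations, the scenarios, and bounds the probability that the decision fails on a new one. The first results concerned convex optimization and involved the number of variables, Calafiore and Campi (2005); Campi and Garatti (2008). Later this number was replaced by the complexity, the number of scenarios needed to reconstruct the decision, Campi et al. (2018); Garatti and Campi (2022). Garatti and Campi (2021, 2025) showed that the upper bound on the risk from the latter work needs no non-degeneracy assumption. This paper asks how much of the opposite implication holds in the same generality.

We adopt the framework of Garatti and Campi (2021). Scenarios $\delta_1,\delta_2,\dots$ are independent draws from a probability space $(\Delta,\mathcal D,\mathbb P)$, and decisions lie in a set $\mathcal Z$. The decisions in $\mathcal Z_\delta\subseteq\mathcal Z$ are called suitable for $\delta$. Maps $M_m:\Delta^m\to\mathcal Z$, $m=0,1,\dots$, produce the decisions $z_m^*=M_m(\delta_1,\dots,\delta_m)$. All quantities below are assumed measurable. We also write $\mathbb P$ for the law of the sample and of any auxiliary randomization.

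**Assumption 1 (consistency).** For all finite lists of scenarios:

(i) the decision does not depend on the order of the list;

(ii) the decision is preserved when we append scenarios for all of which it is suitable;

(iii) the decision changes when we append scenarios for at least one of which it is unsuitable. □

The following instance of worst-case optimization supplies all our lower bounds. Finite versions appear in (Calafiore, 2026, Example 2).

**Example 1 (catalogue problems).** A catalogue has entries $\ell=1,2,\dots$, and a scenario $\delta$ is a set of entries, which it is said to *exclude*. For $\theta\in\mathbb R$, let $f(\theta,\delta)=\theta$ if $\theta=1$ or if $\theta=1-1/\ell$ with $\ell\notin\delta$. Otherwise let $f(\theta,\delta)=2$. The decision $(\theta,h)$ consists of the minimizer and the minimum of $\max_i f(\theta,\delta_i)$, and is $(0,0)$ for the empty list. It is suitable for $\delta$ if $f(\theta,\delta)\le h$.

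Thus the decision is the first entry that no scenario excludes, or the default $\theta=1$ if there is none. It is unsuitable for $\delta$ exactly when $\delta$ excludes it, and Assumption 1 holds. □

**Definition 1 (risk).** The risk of $z$ is $V(z)=\mathbb P\{\delta:z\notin\mathcal Z_\delta\}$. We write $V_n=V(z_n^*)$. □

**Definition 2 (complexity).** A sub-sample of $\delta_1,\dots,\delta_N$ *reproduces* the decision if it yields $z_N^*$. An irreducible reproducing sub-sample is a support set. The complexity $s_N^*$ is the least cardinality of a reproducing sub-sample. □

Fix $\beta\in(0,1)$. Let $\epsilon(N)=1$ and, for $k<N$, let $\epsilon(k)$ be the solution $v\in(0,1)$ of
$$
\frac\beta N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-v)^{m-N}=1. \tag{1}
$$
Theorem 1 of Garatti and Campi (2021) states that $\mathbb P\{V_N>\epsilon(s_N^*)\}\le\beta$ under Assumption 1. For $N\ge2$ one has¹
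$$
\frac kN\le\epsilon(k)\le\frac{2k+3\ln(N/\beta)}N, \tag{2}
$$
so the certificate $\epsilon(s_N^*)$ tends to zero exactly when $s_N^*/N$ does. Our question is the following: *if the risk is in fact small, must the complexity, and hence the certificate, be small too?*

For non-degenerate problems, where the support set is almost surely unique, the answer is yes. Indeed, $N\,\mathbb E[V_{N-1}]$ is the expected number of scenarios whose individual removal changes the decision, Gärtner and Welzl (2001), and these scenarios form the support set. High-confidence lower bounds on the risk are available under non-degeneracy or similar conditions, Garatti and Campi (2022); Campi and Garatti (2023).

Under degeneracy, the same identity only counts the scenarios common to all support sets. Calafiore (2026), who obtains exact upper bounds on the risk for optimization problems, observes that this count can be arbitrarily smaller than the complexity. Berger and Jungers (2025) show that distribution-free guarantees do not imply a compression of bounded size. In classification, learnability does imply compression, David et al. (2016), but that argument changes the predictor and needs guarantees under reweighted distributions. To our knowledge, the complexity of a given degenerate scheme has not been bounded from the law of its risk under a single $\mathbb P$.

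We express smallness of the risk as follows.

**Assumption 2 (tail of the risk).** There are $C\ge1$, $b\in(0,1)$ and a non-increasing function $a:[0,\infty)\to[0,1-b]$ such that
$$
\mathbb P\{nV_n>x\}\le Ce^{-x\,a(x)}\qquad\text{for all } n\ge1,\ x\ge0. \qquad\square
$$

For instance, suppose that $V_n\le c\ln(e/\beta)/n$ with confidence $1-\beta$, for all $n$ and $\beta$ and some $c>1$. Then Assumption 2 holds with $a\equiv1/c$ and $C=e$.

Let $T_0=1$, $T_{j+1}=e^{T_j}$, and $\log^*x=\min\{j\ge0:T_j\ge x\}$. Define
$$
\pi(N)=\prod_{j=1}^{\log^*N}\bigl(1-a(T_j)\bigr).
$$
Our first two theorems show that the worst-case order of the complexity is $N\pi(N)$.

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $K$, depending only on $b$ and $C$, such that
$$
\mathbb E[s_N^*]\le KN\pi(N)\qquad\text{for all }N\ge2.
$$
Moreover, for each $N\ge 2$ and $\gamma\in(0,1)$, the following holds with probability at least $1-\gamma$. For every integer $m$ with $Kb^{-\log^*(1/\gamma)}N\pi(N)\le m\le N$, at least a fraction $1/(2\sqrt{\ln N})$ of the sub-samples of cardinality $m$ reproduce the decision. □

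The second statement means that a few random trials suffice to find a reproducing sub-sample of this size.

**Theorem 2.** For every $b\in(0,1)$ and every non-increasing $a:[0,\infty)\to[0,1-b]$, there is a catalogue problem with the following properties. It satisfies Assumption 2 with a constant $C$ depending only on $b$. For every $\gamma\in(0,1)$ and all sufficiently large $N$,
$$
\mathbb P\Bigl\{s_N^*\ge\frac\gamma{32}N\pi(N)\Bigr\}\ge1-\gamma. \qquad\square
$$

The problem in Theorem 2, including its distribution, does not depend on $N$. Since $\pi(N)\to0$ if and only if $\sum_j a(T_j)=\infty$, the two theorems and (2) give a series test.

**Corollary 1.** Fix $\beta$ and a function $a$ as above. The certificate $\epsilon(s_N^*)$ converges to zero in probability for every problem satisfying Assumptions 1 and 2 (with this $a$ and any $C$) if and only if $\sum_{j\ge1}a(T_j)=\infty$. □

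Three cases illustrate the result.

| Exponent $a(x)$ | Worst-case order of $\mathbb E[s_N^*]$ |
|---|---|
| constant $a\in(0,1)$ | $N(1-a)^{\log^*N}$ |
| $(2+\log^*x)^{-1}$ | $N/\log^*N$ |
| $(2+\log^*x)^{-2}$ | $N$ |

Thus an exponential tail always forces the certificate to zero, though possibly very slowly. In the last row, every moment of $NV_N$ is bounded in $N$, and yet the certificate need not converge to zero.

Polynomial savings appear when the tail is that of a convex problem. Let
$$
B_{n,d}(v)=\sum_{k=0}^{d-1}\binom nk v^k(1-v)^{n-k}
$$
be the bound of Campi and Garatti (2008) for convex problems in $d$ variables.

**Theorem 3.** Let $d\ge1$ be an integer, and consider the condition
$$
\mathbb P\{V_n>v\}\le C\,B_{n,d}(v)\qquad\text{for all } n\ge d,\ v\in(0,1). \tag{3}
$$

(a) If Assumption 1 and (3) hold with $C\ge1$, then $\mathbb E[s_N^*]\le 2(CN^d)^{1/(d+1)}+1$ for all $N$. The same bound holds for the expected number of scenarios retained by greedy elimination. This procedure scans $\delta_N,\dots,\delta_1$ and discards each scenario whose removal preserves the decision.

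(b) There is a catalogue problem that satisfies (3) with $C$ depending only on $d$ and such that, for every $\gamma\in(0,1)$ and all sufficiently large $N$,
$$
\mathbb P\Bigl\{s_N^*\ge\frac{\gamma}{8d}N^{d/(d+1)}\Bigr\}\ge1-\gamma. \qquad\square
$$

These results concern orders of growth. The constants in Theorems 1 and 2 are large, and we do not claim that the lower bounds hold for a prescribed $C$, such as $C=1$. The remaining sections contain the proofs.

¹ The ratio of binomial coefficients in (1) equals $\prod_{i=m+1}^N(1-k/i)\le(1-k/N)^{N-m}$. Hence the left-hand side of (1), which increases with $v$, is below $1$ at $v=k/N$. The upper bound is trivial for $k\ge N/2$. Otherwise keep only the term $m=\lceil N/2\rceil$, whose ratio is at least $(1-2k/N)^{N-m}$. This gives $1-\epsilon(k)\ge(1-2k/N)(\beta/N)^{1/(N-m)}$, where $N-m\ge N/3$.

## 2. PROOF OF THEOREM 1

We thin the sample at random in successive rounds and track the probability that the decision survives. Each round may exponentiate the reciprocal of this probability, so about $\log^*N$ rounds are affordable. Counting decisions by the scenarios they violate is in the spirit of Clarkson and Shor (1989).

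For $I\subseteq\{1,\dots,N\}$, let $z(I)$ be the decision obtained from $(\delta_i)_{i\in I}$. A non-empty $D\subseteq I$ is a *cut* of $I$ if $z(I\setminus D)$ is unsuitable for every $\delta_i$ with $i\in D$.

**Lemma 1.** Under Assumption 1:

(a) If $I'\subseteq I''\subseteq I$ and $z(I')=z(I)$, then $z(I'')=z(I)$.

(b) If $I'\subseteq I$ and $z(I')\ne z(I)$, then $I\setminus I'$ contains a cut $D$ of $I$ with $z(I\setminus D)=z(I')$.

(c) For fixed $D\subseteq I$ with $|I|=n$ and $|D|=r\ge1$, and any $v\ge0$,
$$
\mathbb P\{D\text{ is a cut of }I,\ V(z(I\setminus D))\le v\}=\mathbb E\bigl[V_{n-r}^r\mathbf 1_{V_{n-r}\le v}\bigr].
$$

*Proof.* (a) By (iii), $z(I')$ is suitable for all scenarios indexed by $I\setminus I'$. Now apply (ii).

(b) Let $D=\{i\in I\setminus I':z(I')\notin\mathcal Z_{\delta_i}\}$. By (ii), $z(I\setminus D)=z(I')\neq z(I)$. Hence $D$ is non-empty, and it is a cut.

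(c) Condition on the scenarios indexed by $I\setminus D$ and use independence. □

For $x\ge1$, call a cut $D$ of $I$ *$x$-light* if $V(z(I\setminus D))\le x/N$. Define
$$
X(I,x,q)=\sum_{D\ x\text{-light cut of }I}q^{|D|}.
$$

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $x\ge1$, $N\ge42x^3$ and $0<q<\alpha:=a(x)$. For every fixed $I$,
$$
\mathbb E[X(I,x,q)]\le2+\frac{eC}{\alpha-q}.
$$

*Proof.* Put $n=|I|$. By Lemma 1(c), the expectation equals
$$
\sum_{r=1}^n\binom nr q^r\,\mathbb E\bigl[V_{n-r}^r\mathbf 1_{V_{n-r}\le x/N}\bigr].
$$
If $n<42x^2$, this is at most $(1+x/N)^n-1\le e-1$.

Let $n\ge42x^2$. A term with $r>6x$ is at most $x^r/r!\le(ex/r)^r\le2^{-r}$, so these terms total at most $1$. For $r\le6x$, put $m=n-r$, so that $m\ge36x^2\ge r^2$. Since $a(y)\ge\alpha$ for $y\le x$,
$$
\mathbb E\bigl[(mV_m)^r\mathbf 1_{mV_m\le x}\bigr]\le\int_0^x ry^{r-1}Ce^{-\alpha y}\,dy\le\frac{C\,r!}{\alpha^r}.
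$$
The $r$-th term is therefore at most $C(q/\alpha)^r(1+r/m)^r\le eC(q/\alpha)^r$. Summing the geometric series proves the lemma. □

**The thinning process.** Since $T_j$ grows faster than any exponential in $j$, we can choose $i_0\ge3$, depending only on $b$ and $C$, such that for all $j\ge i_0$,
$$
\frac{4(2+eC2^j)}{b\sqrt{T_j}}+C\exp\Bigl(\frac{T_j-(b/2)^jT_{j+1}}2\Bigr)\le T_j^{-1/3}, \tag{4}
$$
$$
\frac{b^{-j}}{T_{j+1}}\le\frac1{2\sqrt{T_j}},\qquad \frac{2^{1-j}}b\le\ln2. \tag{5}
$$
Set $m_i=4b^{-i-2}N\pi(N)$. We shall prove the following.

*Claim.* For every $i\ge i_0$, with probability at least $1-1/T_{i-1}$, we have $s_N^*\le m_i$ and, for every integer $m\in[m_i,N]$, at least a fraction $1/(2\sqrt{\ln N})$ of the sub-samples of cardinality $m$ reproduce the decision.

Let $J=\log^*N-2$. If $J\le i$, then $\pi(N)\ge b^{i+2}$, so $m_i>N$ and there is nothing to prove. Assume $J>i$, and note that
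$$
N>T_{J+1}=e^{T_J}\ge42\,T_J^3. \tag{6}
$$

Independently of the scenarios, generate sets $\{1,\dots,N\}=I_i\supseteq I_{i+1}\supseteq\dots\supseteq I_J$. Here $I_{j+1}$ is obtained by deleting each element of $I_j$ independently with probability
$$
q_j=\max\{a(T_{j+1})-2^{-j},\,0\}.
$$
Thus $I_j$ contains each index independently with probability $p_j=\prod_{k=i}^{j-1}(1-q_k)\ge b^{j-i}$.

Let $\mathbb P_\delta$ and $\mathbb E_\delta$ denote probability and expectation given the scenarios. Put
$$
A_j=\{z(I_j)=z_N^*\},\qquad\rho_j=\mathbb P_\delta(A_j).
$$
Then $\rho_i=1$, and $\rho_{j+1}=\rho_j$ when $q_j=0$. For each round with $q_j>0$, define
$$
X_j=X(I_j,T_{j+1},q_j),\qquad Y_j=\mathbb E_\delta[X_j],\qquad W_j=\mathbb P_\delta\{V(z(I_{j+1}))>T_{j+1}/N\}.
$$

**One round.** Let $F_j$ be the event that no $T_{j+1}$-light cut of $I_j$ is entirely deleted in round $j$. The inequality of Harris (1960) states that, under a product measure, an intersection of decreasing events has probability at least the product of their probabilities. Given the scenarios and $I_j$, the probability of $F_j$ is therefore at least
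$$
\prod_D\bigl(1-q_j^{|D|}\bigr)\ge e^{-X_j/b}.
$$
Here $D$ ranges over the light cuts, and we used $-\ln(1-y)\le y/b$ for $0\le y\le1-b$.

On $A_j\cap F_j$, Lemma 1(b) shows that either $A_{j+1}$ occurs or $V(z(I_{j+1}))>T_{j+1}/N$. If $\rho_j>0$, Jensen's inequality conditional on $A_j$ now gives
$$
\rho_{j+1}\ge\mathbb E_\delta\bigl[\mathbf 1_{A_j}e^{-X_j/b}\bigr]-W_j\ge\rho_j\exp\Bigl(-\frac{Y_j}{b\rho_j}\Bigr)-W_j. \tag{7}
$$

We next bound $Y_j$ and $W_j$. Lemma 2 applies by (6) and yields $\mathbb E[Y_j]\le2+eC2^j$.

For $W_j$, write $x=T_{j+1}$ and $\alpha=a(x)$, so that $\alpha>2^{-j}$. Given $|I_{j+1}|=n$, Assumption 2 bounds the probability that $V(z(I_{j+1}))>x/N$ by $Ce^{-\alpha nx/N}$. This also holds for $n=0$, since $C\ge1$. Average over the binomial law of $n$ and use $\alpha x/N\le1$ to get
$$
\mathbb E[W_j]\le C\exp\bigl(-Np_{j+1}(1-e^{-\alpha x/N})\bigr)\le C\exp\bigl(-(b/2)^jT_{j+1}/2\bigr).
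$$

**Iteration.** Consider the event that, in every round with $q_j>0$,
$$
Y_j\le b\sqrt{T_j}/4\qquad\text{and}\qquad W_j\le e^{-T_j/2}. \tag{8}
$$
By Markov's inequality and (4), it fails with probability at most $\sum_{j\ge i}T_j^{-1/3}\le2e^{-T_{i-1}/3}\le1/T_{i-1}$.

Fix scenarios for which (8) holds. We show by induction that $\rho_j\ge T_j^{-1/2}$ for $i\le j\le J$. This is clear for $j=i$ and is preserved by rounds with $q_j=0$. In the other rounds, the right-hand side of (7) increases with $\rho_j$, so
$$
\rho_{j+1}\ge T_j^{-1/2}e^{-T_j/4}-e^{-T_j/2}\ge e^{-T_j/2}=T_{j+1}^{-1/2},
$$
because $e^{T_j/4}\ge2\sqrt{T_j}$.

By Chebyshev's inequality, (5) and (6), the probability that $|I_J|>2p_JN$ is at most $1/(p_JN)\le1/(2\sqrt{T_J})$. Hence
$$
\mathbb P_\delta\{z(I_J)=z_N^*,\ |I_J|\le2p_JN\}\ge\frac1{2\sqrt{T_J}}\ge\frac1{2\sqrt{\ln N}}. \tag{9}
$$
Also, $1-q_j\le(1-a(T_{j+1}))(1+2^{-j}/b)$, so (5) gives
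$$
p_J\le2\prod_{j=i+1}^{J}\bigl(1-a(T_j)\bigr)\le2b^{-i-2}\pi(N).
$$
Thus $2p_JN\le m_i$, and (9) implies $s_N^*\le m_i$.

By Lemma 1(a), the fraction of reproducing sub-samples is non-decreasing in their cardinality. Since $I_J$ is uniform given its cardinality, the left-hand side of (9) is at most this fraction at any integer $m\in[m_i,N]$. The Claim follows.

Finally, the Claim gives
$$
\mathbb E[s_N^*]\le m_{i_0}+\sum_{i\ge i_0}\frac{m_{i+1}}{T_{i-1}}=KN\pi(N),
$$
where $K=4b^{-i_0-2}+4\sum_{i\ge i_0}b^{-i-3}/T_{i-1}<\infty$. Taking $i=i_0+\log^*(1/\gamma)$ in the Claim proves the second statement of the theorem. □

## 3. PROOF OF THEOREM 2

An entry of a catalogue has *rate* $u$ if a scenario excludes it with probability $1-e^{-u}$. Its risk is then at most $u$, and it survives $n$ scenarios with probability $e^{-nu}$. A group of entries is *exhausted* if none survives.

A long block of risky entries forces every support set that passes it to be large. We hide such a block behind a shorter and safer block that tends to be exhausted later. That block is hidden in turn behind another, and so on.

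**The catalogue.** Write $a_j=a(T_j)$ and $\lambda_j=T_j^2$. Choose $j_0\ge2$, depending only on $b$, such that
$$
T_j\ge3\cdot2^j/b\qquad\text{for all }j\ge j_0. \tag{10}
$$
The catalogue is a sequence of *towers*, indexed by $\tau=2,4,8,\dots$ in this order. Tower $\tau$ consists of blocks $j=j_0,\dots,J(\tau)$, again in order, where $J(\tau)=\max\{j_0,\log^*\tau\}$. Within this tower, set
$$
t_{j_0}=\tau,\qquad t_j=(1-a_j)(1-2^{1-j})^2\,t_{j-1}\quad(j>j_0).
$$
Block $j$ has $\lceil e^{\lambda_j}\rceil$ entries, each of rate $\lambda_j/t_j$. A scenario excludes the entries of the catalogue independently. Since $\prod_{j\ge3}(1-2^{1-j})\ge1/2$,
$$
t_{J(\tau)}\ge\tau\,\pi(\tau)/4. \tag{11}
$$
For $n$ scenarios, put $y_j=n\lambda_j/t_j$. Then
$$
\mathbb P\{\text{block } j\text{ is not exhausted}\}\le2e^{\lambda_j-y_j}, \tag{12}
$$
$$
\mathbb P\{\text{block } j\text{ is exhausted}\}\le\exp\bigl(-e^{\lambda_j-y_j}\bigr). \tag{13}
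$$

**The tail of the risk.** Let $\psi(y)=\sup_{0\le x\le y}x\,a(x)$. This function is non-decreasing and satisfies
$$
\psi(y)\le(1-b)y,\qquad\psi(y)\le T_j+a_jy.
$$
By Markov's inequality, Assumption 2 follows from a bound on $\mathbb E[e^{\psi(nV_n)}]$ that is uniform in $n\ge1$.

Fix a tower $\tau$. Let $w_j$ be $e^{\psi(y_j)}$ times the probability that block $j$ is the first block of this tower that is not exhausted. By (12) and $b\lambda_{j_0}\ge1$,
$$
w_{j_0}\le2e^{\lambda_{j_0}}e^{-b\lambda_{j_0}n/\tau}\le2e^{\lambda_{j_0}}\min\{1,\tau/n\}.
$$
For $j>j_0$ we show that
$$
w_j\le T_j^{-1}\min\{1,\tau/n\}. \tag{14}
$$

*Case 1: $n\ge(1-2^{1-j})t_{j-1}$.* Here $\lambda_j\le(1-a_j)(1-2^{1-j})y_j$. In particular $y_j\ge T_j^2$, so $\psi(y_j)\le(a_j+1/T_j)y_j$. Using (10),
$$
\lambda_j-y_j+\psi(y_j)\le\bigl(-2^{1-j}(1-a_j)+1/T_j\bigr)y_j\le-b2^{-j}y_j.
$$
By (12), $w_j\le2e^{-b2^{-j}y_j}\le2^{j+1}/(by_j)\le T_j/y_j$. Since $t_j\le\tau$, we also have $y_j\ge T_j^2\max\{1,n/\tau\}$, and (14) follows.

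*Case 2: $n<(1-2^{1-j})t_{j-1}$.* Here $n<\tau$ and, by (10),
$$
\lambda_{j-1}-y_{j-1}>2^{1-j}T_{j-1}^2\ge3T_{j-1}.
$$
By (13), block $j-1$ is exhausted with probability at most $e^{-T_j^3}$. Independence of the blocks, (12) and $\psi(y)\le y$ give $w_j\le2e^{T_j^2-T_j^3}\le1/T_j$. This proves (14).

Consequently, $\sum_jw_j\le K_1\min\{1,\tau/n\}$, where $K_1=2e^{\lambda_{j_0}}+1$.

The decision can lie in a tower $\tau\ge4$ only if the first entry of tower $\tau/2$ is excluded. This event is independent of tower $\tau$ and has probability at most $\min\{1,2\lambda_{j_0}n/\tau\}$. For $\tau=2$, this minimum equals $1$. If the decision lies in block $j$, then $nV_n\le y_j$, and the default decision has risk zero. Hence
$$
\mathbb E\bigl[e^{\psi(nV_n)}\bigr]\le1+2\lambda_{j_0}K_1\sum_{\tau}\min\{n/\tau,\tau/n\}\le1+8\lambda_{j_0}K_1.
$$
Assumption 2 holds with $C=1+8\lambda_{j_0}K_1$.

**The complexity.** Let $N$ be large, and let $\tau$ be the largest power of two not exceeding $\gamma N/2$. Thus $\tau>\gamma N/4$.

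With $N$ scenarios, block $j$ of a tower $\tau'\le\tau$ has $y_j\ge\lambda_jN/\tau'\ge2\lambda_j$. By (12), it fails to be exhausted with probability at most $2e^{-y_j/2}\le4\tau'/(\lambda_jN)$. Summing over blocks and towers, all towers up to $\tau$ are exhausted except with probability at most
$$
\frac{8\tau}N\sum_{j\ge2}T_j^{-2}\le\frac\tau N\le\frac\gamma2.
$$
When they are exhausted, every reproducing sub-sample must exhaust the last block $J=J(\tau)$ of tower $\tau$.

We have $\lambda_J\ge\tau^2$. By (13), a fixed sub-sample of cardinality at most $t_J/2$ exhausts this block with probability at most $\exp(-e^{\lambda_J/2})\le e^{-\tau^2/2}$. The probability that some such sub-sample does so is at most $2^Ne^{-\gamma^2N^2/32}$, which is below $\gamma/2$ for large $N$.

Therefore, with probability at least $1-\gamma$,
$$
s_N^*>\frac{t_J}2\ge\frac{\tau\,\pi(\tau)}8\ge\frac\gamma{32}N\pi(N),
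$$
where we used (11) and the fact that $\pi$ is non-increasing. □

## 4. PROOF OF THEOREM 3

*Proof of (a).* We pay for $m$ scenarios outright, and for one more per cut that they miss. This is the standard alteration argument for hitting sets; see Alon (1990).

Suppose that greedy elimination retains index $i$, and let $E\subseteq\{i+1,\dots,N\}$ be the set of indices discarded before. By Lemma 1(b), $E\cup\{i\}$ contains a cut $D$ of $\{1,\dots,N\}$. If $D\subseteq E$, then the complement of $D$ would reproduce the decision by Lemma 1(a), contrary to (iii). Thus $i=\min D$, and distinct retained indices give distinct cuts.

Let $\hat s_N\ge s_N^*$ be the number of retained indices. For $1\le m\le N$, it is at most $m$ plus the number of cuts contained in $\{m+1,\dots,N\}$. Lemma 1(c) gives
$$
\mathbb E[\hat s_N]\le m+\sum_{r=1}^{N-m}\binom{N-m}r\mathbb E[V_{N-r}^r]. \tag{15}
$$

For $n\ge d$, $B_{n,d}$ is the tail of the Beta$(d,n-d+1)$ distribution. Integrating (3) therefore yields
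$$
\mathbb E[V_n^r]\le C\binom{d+r-1}r\Big/\binom{n+r}r.
$$
This also holds for $n<d$, since the right-hand side is then at least $1$. Substituting in (15) and using $\binom{N-m}r/\binom Nr\le(1-m/N)^r$, we obtain
$$
\mathbb E[\hat s_N]\le m+C\sum_{r\ge0}\binom{d+r-1}r\Bigl(1-\frac mN\Bigr)^r=m+C\Bigl(\frac Nm\Bigr)^d.
$$
Take $m=\lceil(CN^d)^{1/(d+1)}\rceil$. If this exceeds $N$, the assertion is trivial. □

*Proof of (b).* The catalogue consists of mutually independent groups $G_0,H_0,G_1,H_1,\dots$, in this order.

- $G_i$ has $d$ entries of rate $g_i=2^{-i(d+1)/d}$, excluded independently.
- $H_i$ has one entry of rate $1/\ell$ for each integer $2^i\le\ell<2^{i+1}$. A scenario excludes at most one entry of $H_i$. This is possible because these rates sum to at most $1$.

Let $U_n$ be the rate of the entry selected from $n\ge1$ scenarios, with $U_n=0$ for the default. Then $V_n=1-e^{-U_n}$. The entry of rate $1/\ell$ in $H_i$ is selected only if it survives and $G_i$ is exhausted. This has probability at most
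$$
\min\{1,(ng_i)^d\}\,e^{-n/\ell}\le\min\{1,n^d(2/\ell)^{d+1}\}\,e^{-n/\ell}. \tag{16}
$$

Fix $y\ge1$ and consider the event $y<nU_n\le y+1$. At most one group $G_i$ has $ng_i$ in this interval, and it contributes at most $de^{-y}$. At most $1+n/(y(y+1))$ integers $\ell$ have $n/\ell$ in the interval. By (16), each contributes at most $\min\{1,(2y+2)^{d+1}/n\}\,e^{-y}$. Hence
$$
\mathbb P\{y<nU_n\le y+1\}\le\bigl(d+1+2^{d+2}(1+y)^{d-1}\bigr)e^{-y}.
$$
Summing over the intervals starting at $y,y+1,\dots$ gives
$$
\mathbb P\{nU_n>y\}\le C_1(1+y)^{d-1}e^{-y}, \tag{17}
$$
with $C_1$ depending only on $d$. Taking $C_1\ge e$ makes (17) valid for all $y\ge0$.

Now let $n\ge d$ and $u=-\ln(1-v)$. Since $\binom nk\ge(n/d)^k$ for $k<d$,
$$
B_{n,d}(v)=e^{-nu}\sum_{k=0}^{d-1}\binom nk(e^u-1)^k\ge e^{-nu}\max\{1,nu/d\}^{d-1}\ge\frac{(1+nu)^{d-1}e^{-nu}}{(2d)^{d-1}}.
$$
Together with (17), this proves (3) with $C=C_1(2d)^{d-1}$.

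Finally, let $N$ be large, and let $i$ be the largest index with $1/g_i\le\gamma N/(4d)$. Some entry of $G_0,\dots,G_i$ survives $N$ scenarios with probability at most
$$
d\sum_{j\le i}e^{-Ng_j}\le d\sum_{j\le i}\frac1{Ng_j}\le\frac\gamma2.
$$
Some entry of $H_0,\dots,H_i$ survives with probability at most $2^{i+1}\exp(-N/2^{i+1})$. This tends to zero because $2^i\le N^{d/(d+1)}$.

Thus, for large $N$, the decision lies beyond $H_i$ with probability at least $1-\gamma$. A reproducing sub-sample must then exclude all $2^i$ entries of $H_i$, and each scenario excludes at most one of them. By the maximality of $i$,
$$
s_N^*\ge2^i>\frac12\Bigl(\frac{\gamma N}{4d}\Bigr)^{d/(d+1)}\ge\frac\gamma{8d}N^{d/(d+1)}. \qquad\square
$$

## REFERENCES

Alon, N. (1990). Transversal numbers of uniform hypergraphs. *Graphs and Combinatorics*, 6, 1–4.

Berger, G. and Jungers, R. (2025). PAC learnability of scenario decision-making algorithms: necessary conditions and sufficient conditions. arXiv preprint.

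Calafiore, G. (2026). Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351.

Calafiore, G. and Campi, M. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102(1), 25–46.

Campi, M. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 1211–1230.

Campi, M. and Garatti, S. (2023). Compression, generalization and learning. *Journal of Machine Learning Research*, 24. arXiv:2301.12767.

Campi, M., Garatti, S., and Ramponi, F. (2018). A general scenario theory for nonconvex optimization and decision making. *IEEE Transactions on Automatic Control*, 63(12), 4067–4078.

Clarkson, K. and Shor, P. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 387–421.

David, O., Moran, S., and Yehudayoff, A. (2016). Supervised learning through the lens of compression. In *Advances in Neural Information Processing Systems*, 29.

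Garatti, S. and Campi, M. (2021). The risk of making decisions from data through the lens of the scenario approach. *IFAC-PapersOnLine*, 54(7), 607–612.

Garatti, S. and Campi, M. (2022). Risk and complexity in scenario optimization. *Mathematical Programming*, 191, 243–279.

Garatti, S. and Campi, M. (2025). Non-convex scenario optimization. *Mathematical Programming*, 209, 557–608.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 569–590.

Harris, T. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 13–20.
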